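# How Many Copies of the Input Does a Network Need? Update Time versus Total Memory for Distance Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the edge weights of a fixed network change in batches, and the nodes must keep a solution to a graph problem up to date. Foerster, Korhonen, Paz, Rybicki and Schmid showed that $\alpha$ changes can be processed in $O(\alpha+D)$ CONGEST rounds, where $D$ is the hop diameter, if every node stores a copy of the input. They also showed that $O(\log n)$ bits per node suffice for minimum spanning trees. We ask how many copies of the input the network as a whole must hold in order to maintain *distances* quickly.

We answer this up to constant factors for networks with $n$ nodes, at most $m$ edges ($6n\le m\le n^2$) and polynomially bounded integer weights. For update time $O(\alpha+D+T)$, the worst-case number of bits kept between batches, *averaged over the nodes*, is

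- $\Theta(m\log n/T^2)$ for single-source shortest paths, when $1\le T\le\varepsilon\sqrt n$,
- $\Theta(m\log n/T)$ for eccentricities, when $1\le T\le\varepsilon n$, and
- $\Theta(m\log n)$ for all-pairs shortest paths, when $1\le T\le\varepsilon n$.

Here $\varepsilon>0$ is a small constant. The algorithms are deterministic, and the lower bounds also cover Las Vegas and high-probability Monte Carlo algorithms. If the update time is bounded by any function of $\alpha$ and $D$ alone, then already single-source distances need $\Omega(m\log n)$ bits per node, as much as storing the whole input everywhere.

## 1 Introduction

A network that must react to a change can either communicate or consult what it remembers. Communication is limited by distance and congestion, so a protocol that has to react quickly must store useful information in advance. This paper determines how much has to be stored for three basic distance problems.

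### 1.1 Memory in input-dynamic algorithms

We work in the *batch dynamic CONGEST* model of Foerster et al. [11]. The communication graph is fixed, and its edge labels change in batches. After each batch, the nodes run a bandwidth-limited algorithm to repair the solution. Between batches, each node keeps an *auxiliary state*.

Two results of [11] mark the extremes. The *universal algorithm* maintains any problem in $O(\alpha+D)$ rounds by keeping the entire input, $O(m\log n)$ bits, at each node. A minimum spanning tree can be maintained equally fast with $O(\log n)$ bits per node. The lower bounds of [11] hold regardless of memory, so they cannot tell these situations apart. That paper leaves open how to prove space lower bounds, and whether optimal time and optimal space can be incompatible.

### 1.2 Motivation: between link-state routing and central control

**Example 1: Link-state routing.** Every router holds a database of all link weights. Changes are flooded, and each router recomputes its routes locally. This is the universal algorithm, and it uses $n$ copies of the input. If only one destination matters, each router stores $m$ numbers in order to output one.

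**Example 2: Central control.** A single controller holds the input, collects the changes and sends out the new solution. One copy now suffices, but the solution may have to pass through a bottleneck on its way to the nodes.

Between these designs lie systems with several controllers, as well as algorithms that store distance labels, sketches or coded fragments. To compare them all, we measure the total memory of the network in units of $m\log n$ bits and ask:

> *How many copies of the input does a network need in order to maintain shortest paths within a given update time?*

Equivalently, we study the *average space*, which is the total size of the auxiliary states divided by $n$. The measure used in [11] is the *maximum space* over the nodes. Any lower bound on average space is also a lower bound on maximum space.

## 2 Contributions

We consider single-source shortest paths (SSSP), eccentricities and all-pairs shortest paths (APSP). Table 1 summarises the results.

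**Table 1.** Memory needed for update time $O(\alpha+D+T)$. The upper bounds hold for $T\le T_{\max}$ and the lower bounds for $T\le\varepsilon T_{\max}$.

| Problem | Average space | Copies | $T_{\max}$ | Ref. |
|---|---|---|---|---|
| minimum spanning tree | $O(\log n)$ | — | — | [11] |
| any problem with $O(\log n)$-bit outputs | $O(m\log n/T)$ | $O(n/T)$ | $n$ | §5 |
| SSSP | $\Theta(m\log n/T^2)$ | $\Theta(n/T^2)$ | $\sqrt n$ | §6, §7.4 |
| eccentricities | $\Theta(m\log n/T)$ | $\Theta(n/T)$ | $n$ | §5, §7.3 |
| APSP | $\Theta(m\log n)$ | $\Theta(n)$ | $n$ | [11], §7.3 |

**Theorem 1.** *Consider networks with $n$ nodes and at most $m$ edges, where $6n\le m\le n^2$, in the model of Section 4. Let $(j,T_{\max})$ be $(2,\sqrt n)$ for SSSP, $(1,n)$ for eccentricities and $(0,n)$ for APSP.*

*(a) For every integer $1\le T\le T_{\max}$, there is a deterministic algorithm with update time $O(\alpha+D+T)$ and average space $O(m\log n/T^j)$.*

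*(b) For every $c\ge1$ there is an $\varepsilon>0$ such that the following holds for all large $n$ and all integers $1\le T\le\varepsilon T_{\max}$. Every algorithm with update time at most $c(\alpha+D+T)$ has average space at least $\varepsilon m\log n/T^j$ on some such network.*

### 2.1 Upper bounds

As a baseline, we show that $O(n/T)$ controllers can maintain any problem with short outputs. The lower bound for eccentricities shows that this cannot be improved in general. For SSSP we reduce the number of controllers to $O(n/T^2)$. All other nodes keep $O(\log n)$ bits. (Sections 5 and 6.)

### 2.2 A framework for space lower bounds

We give a general method for bounding average space from below. It makes no assumption about what is stored or where, and it only uses batches of size one. It applies even if the nodes know the communication graph and share random bits for free. (Section 7.)

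### 2.3 The universal algorithm is space-optimal for SSSP

Suppose that an SSSP algorithm has update time $f(\alpha,D)$, for an arbitrary function $f$. We show that it needs average space $\Omega(m\log n)$ on networks of diameter at most 6. A bound of $\Omega(m/\log n)$ remains if the nodes only approximate their distances within a factor below 3, or only output their parents in a BFS tree of an unweighted subgraph. (Section 7.4.)

SSSP can be maintained in $O(\alpha+D)$ rounds. It can also be maintained with $O(\log n)$ bits per node, by recomputing from scratch. Our bound shows that no algorithm does both, which answers the tradeoff question of [11] in its original, maximum-space form.

### 2.4 Summary and open questions

Minimum spanning trees and shortest-path trees have outputs of the same form, but their memory requirements lie at opposite ends of the possible range. The following questions remain open.

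- *Balanced memory.* Our controllers hold the entire input. For maximum space, our bounds are therefore tight for APSP throughout the stated range, but for SSSP and eccentricities only when $T=O(1)$. Can a controller's memory be spread over the nodes it serves?
- *Larger stretch.* What is the tradeoff for approximation factors of 3 and above?

### 2.5 Technical overview

**Shortest paths.** A controller serves about $T^2$ nodes but has time to send only $O(T)$ messages. It would suffice to inform a set of *anchors*, spaced $T$ hops apart on shortest paths, and to finish with Bellman–Ford. However, the anchors may be concentrated around a single controller. Random sampling in the style of Ullman and Yannakakis [21] spreads them out, but loses a logarithmic factor. We instead give the distance of each anchor to a *relay* further down a shortest path, and balance the relays using Hall's theorem. A priority rule then lets all messages travel back to their anchors simultaneously, although the nodes on the way do not know the paths.

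**Lower bounds.** We encode a large random table in the edge weights and attach many small *readers* to it. A short sequence of changes selects a block of the table, and one further change selects an entry of that block. Every reader must then output the entry. The block is too large to download during the first phase, and the entry is too large to download during the second. Hence each reader needs memory proportional to the whole table. The three exponents in Theorem 1 come from the sizes of the readers: one node for APSP, $\Theta(T)$ nodes for eccentricities and $\Theta(T^2)$ nodes for SSSP.

## 3 Related work

### 3.1 Dynamic distributed algorithms

The closest work is that of Foerster et al. [11], from which we take the model and the universal algorithm. We know of no earlier space lower bounds in this model beyond the size of the output.

Distributed updating of shortest paths was studied by Italiano [13], Ramarao and Venkatesan [19] and Cicerone et al. [7], with an emphasis on message complexity. For changing topologies, Afek et al. [1] bound the cost of adapting routing schemes, and Awerbuch et al. [3] study the communication needed to maintain replicated information. The number and location of controllers in software-defined networks have been studied with respect to latency [12]. Our tradeoffs are caused by bandwidth, as we always allow $O(D)$ rounds.

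### 3.2 Bounded memory

Lower bounds for compact routing [18] and distance oracles [20] concern static graphs. From this area we borrow the standard encoding of information in the distances of a bipartite graph, which is also the source of the factor 3.

Ben Basat et al. [4] prove time–memory tradeoffs for static CONGEST algorithms with bounded *working* memory. Aryanfard et al. [2] prove tradeoffs for centralised dynamic connectivity with a small workspace and read access to the graph. In our setting working memory is free, and the difficulty is to have information in the right place.

### 3.3 Static distance computation

SSSP can be computed from scratch in $\tilde O(\sqrt nD^{1/4}+D)$ rounds [6] and APSP in $\tilde O(n)$ rounds [5], both with randomisation. Thus, a polylogarithmic factor above $T_{\max}$, nothing beyond the output has to be stored for APSP and eccentricities. The same holds for SSSP on networks of polylogarithmic diameter.

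### 3.4 Lower bound techniques

Our SSSP reader is the graph of paths and highways of Peleg and Rubinovich [17], Elkin [10] and Das Sarma et al. [9], and we use their moving-cut simulation. The entropy calculation extends the usual one for the index problem [14]. Revealing a query in stages is in the spirit of Pătraşcu's multiphase problem [15], although our bounds are unconditional.

## 4 Batch dynamic CONGEST model

### 4.1 Communication and problems

The communication graph $G=(V,E)$ is connected and undirected, with $n\ge2$ nodes and hop diameter $D$. Nodes have unique $O(\log n)$-bit identifiers, and they know $n$ and the parameter $T$. In each synchronous round, a node sends one of $2^B$ possible messages to each neighbour, where $B=\Theta(\log n)$. Silence and halting announcements count among these messages. Local computation is unrestricted, and logarithms are binary.

The input is a weight function $w\colon E\to\{0,\dots,n^C\}\cup\{\infty\}$, for a constant $C\ge2$. Edges of infinite weight can still carry messages. We write $\operatorname{dist}$ for weighted distance. Node $v$ has to output

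- $\operatorname{dist}(s,v)$ for a fixed source $s$, in *SSSP*;
- $\max_u\operatorname{dist}(v,u)$, in the *eccentricity* problem; and
- $\operatorname{dist}(v,u)$ for every $u$, in *APSP*.

### 4.2 Batch dynamic algorithms

As in [11], an algorithm specifies the valid auxiliary states for each input. Such a state assigns a non-empty bit string $x(v)$ to each node $v$, and $x(v)$ determines the output of $v$. The first state is computed centrally.

When $\alpha$ weights change, all nodes start an *update*. Node $v$ receives $x(v)$ and the old and new weights of its incident edges. The nodes communicate and halt with a valid state for the new input. The *update time* is the number of rounds until all nodes have halted, which we take to be at least one. The *average space* on $G$ is the maximum of $\frac1n\sum_v|x(v)|$ over all inputs and valid states.

Our lower bounds apply to three kinds of algorithms:

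- deterministic algorithms;
- Las Vegas algorithms, where the time bound holds in expectation for each update of any fixed sequence; and
- Monte Carlo algorithms, where the time bound always holds and each update fails with probability at most $1/(2n)$.

## 5 Universal upper bound

We begin by dividing the network among controllers, using a standard tree partition. Fix a rooted BFS tree $\mathcal B$ of $G$.

**Lemma 2.** *For every integer $1\le k\le n$, the edges of $\mathcal B$ can be partitioned into at most $2n/k$ subtrees, each with fewer than $2k$ edges.*

*Proof.* While at least $2k$ edges remain, take a deepest node $v$ whose remaining subtree has at least $k$ edges. A branch at $v$ consists of the edge to a child and the subtree of that child, so it has at most $k$ edges. Collect branches until they have at least $k$ edges in total, and remove them as one part. This part has fewer than $2k$ edges. The edges left at the end form the last part. There are at most $(n-1)/k+1\le2n/k$ parts. ∎

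We call these subtrees *regions*. The topmost node of a region is its *controller*, and its other nodes are its *clients*. The root of $\mathcal B$ is a controller. Every other node is a client of exactly one region, namely the one containing its parent edge.

**Lemma 3.** *Let $1\le k\le n$. With average space $O(m\log n/k)$, the following can be done in every update.*

*(a) In $O(\alpha+D)$ rounds, all controllers learn the new input.*

*(b) In $O(j+D)$ further rounds, the controller of each region sends $j$ messages of $O(\log n)$ bits to the clients of that region.*

*Proof.* Each node stores its parent in $\mathcal B$ and the index of the region containing its parent edge. Controllers also store $G$, $w$, $\mathcal B$ and the regions. The total is $O(n\log n+(n/k)m\log n)$ bits, and the second term dominates because $k\le n\le m+1$.

In the first round, each node sends its region index to its parent. The changes are then gathered and broadcast over $\mathcal B$ by pipelining, in $O(\alpha+D)$ rounds [16]. The root also announces common starting rounds for any later steps. For (b), the messages are pipelined down all regions at once. The regions are edge-disjoint and have depth at most $D$. ∎

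**Theorem 4.** *For every integer $1\le T\le n$, every computable problem with $O(\log n)$-bit outputs has a deterministic algorithm with update time $O(\alpha+D+T)$ and average space $O(m\log n/T)$.*

*Proof.* Apply Lemma 3 with $k=T$. All controllers compute the lexicographically first solution. In each region, the controller sends the outputs of its fewer than $2T$ clients, who store them. ∎

This proves Theorem 1(a) for eccentricities. For APSP, take $k=1$ and let every node store the input, which is the universal algorithm of [11].

## 6 Single-source shortest paths

We now prove the remaining case of Theorem 1(a).

**Theorem 5.** *For every integer $1\le T\le\sqrt n$, there is a deterministic algorithm that maintains the distances from $s$ and a shortest-path tree with update time $O(\alpha+D+T)$ and average space $O(m\log n/T^2)$.*

We use the regions for $k=T^2$. All definitions below refer to the weights after the batch.

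### 6.1 Anchors and relays

Let $\hat w(e)=n\,w(e)+1$, and let $\delta(v)$ be the distance from $s$ to $v$ under $\hat w$. Call $v$ *reachable* if $\delta(v)<\infty$. In this case
$$\delta(v)=n\operatorname{dist}(s,v)+h(v),$$
where $h(v)<n$ is the least number of edges on a shortest path from $s$ to $v$. It therefore suffices to compute $\delta$.

An arc $(u,v)$ is *tight* if $\delta(u)+\hat w(u,v)=\delta(v)<\infty$. A tight arc has $h(v)=h(u)+1$. Choosing an incoming tight arc for every reachable $v\ne s$ gives a shortest-path tree.

The *layer* of a reachable node $u$ is $\lfloor h(u)/T\rfloor$. We compare nodes by their identifiers. Let $\operatorname{top}(u)$ be the largest node $v$ such that $h(v)=T\lfloor h(u)/T\rfloor$ and a tight path, possibly empty, leads from $v$ to $u$. By definition,
$$\operatorname{top}(u)\le\operatorname{top}(u')\quad\text{whenever a tight path leads from $u$ to $u'$ within one layer.}\tag{1}$$

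A node $v$ is an *anchor* if some node $u$ has $\operatorname{top}(u)=v$ and $h(u)=h(v)+T-1$. For each anchor $v$, fix a tight path $\pi_v$ from $v$ to such a node $u$. This path has $T$ nodes.

**Lemma 6.** *(a) Every node $y$ on $\pi_v$ has $\operatorname{top}(y)=v$. In particular, the paths $\pi_v$ are node-disjoint.*

*(b) Every reachable node is the end of a tight path with fewer than $2T$ edges that starts at $s$ or at an anchor.*

*Proof.* (a) Since $v$ reaches $y$ by a tight path, $\operatorname{top}(y)\ge v$. Applying (1) to $y$ and the last node of $\pi_v$ gives $\operatorname{top}(y)\le v$.

(b) Take a tight path from $s$ to the given node $u$. If $u$ lies in layer 0, this path suffices. Otherwise, let $u'$ be the last node of the path in the layer before that of $u$. Then $\operatorname{top}(u')$ is an anchor. It reaches $u$ through $u'$ by a tight path with at most $(T-1)+T$ edges. ∎

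**Lemma 7.** *One can choose a node $y_v$ on $\pi_v$ for each anchor $v$ so that every region has at most $2T$ chosen clients.*

*Proof.* The client sets, together with the singleton containing the root of $\mathcal B$, partition $V$ into classes of size at most $2T^2$. Give each class $2T$ slots, and let anchor $v$ use the slots of every class that $\pi_v$ meets. The paths of any $j$ anchors cover $jT$ nodes. They therefore meet at least $j/(2T)$ classes, which have at least $j$ slots. By Hall's theorem, the anchors can be assigned distinct slots. Choose $y_v$ on $\pi_v$ in the class assigned to $v$. ∎

We call $y_v$ the *relay* of $v$.

### 6.2 Delivering distances to the anchors

A *token* $(z,j,v,\delta(v))$ consists of a value $z$, a hop counter $j$, an address $v$ and a payload $\delta(v)$. Each relay $y_v$ starts with the token
$$\bigl(\delta(y_v),\;h(y_v)-h(v),\;v,\;\delta(v)\bigr).$$
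The nodes repeat the following $T-1$ times.

1. A node holding a token with $j>0$ sends $(z-\hat w(e),\,j-1,\,v,\,\delta(v))$ over each incident edge $e$ of finite weight.
2. Among the token it holds and those it receives, each node keeps one of largest value. Ties are broken in favour of the *smallest* address.

Tokens have $O(\log n)$ bits, so this takes $O(T)$ rounds.

**Lemma 8.** *At the end, every anchor $v$ holds a token with address $v$.*

*Proof.* Any token at a node $u$ has value at most $\delta(u)$. This holds initially, and it is preserved because $\delta(u)-\hat w(u,u')\le\delta(u')$. Call a token at $u$ *exact* if its value equals $\delta(u)$. A token sent from $u$ to $u'$ is exact on arrival if and only if it was exact at $u$ and the arc $(u',u)$ is tight.

Let $u$ lie on $\pi_v$, and consider an exact token at $u$ with address $v'$. It has travelled backwards along tight arcs from $y_{v'}$, for at most $h(y_{v'})-h(v')$ steps. So $u$ and $y_{v'}$ lie in the same layer, and the counter equals $h(u)-h(v')$. By (1) and Lemma 6(a),
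$$v=\operatorname{top}(u)\le\operatorname{top}(y_{v'})=v'.$$
Hence the exact token with address $v$ has priority over every other token that can reach $u$. By induction, this token moves one step back along $\pi_v$ in each iteration, and its counter is positive until it reaches $v$. It arrives within $T-1$ iterations and is never displaced. ∎

### 6.3 Algorithm for shortest paths

An update consists of the following steps.

1. The controllers learn the new input. They compute the anchors, paths and relays by the same deterministic procedure.
2. Each controller sends the initial tokens to the relays among its clients. If the root of $\mathcal B$ is a relay, it creates its own token.
3. The nodes run the delivery procedure of Section 6.2.
4. The source takes the estimate 0. Each node holding a token addressed to itself takes the payload as its estimate. All other nodes take $\infty$. The nodes then run $2T$ iterations of Bellman–Ford under $\hat w$.
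5. The nodes exchange their estimates. Each node stores its distance, and each reachable node other than $s$ stores a parent along a tight arc.

*Proof of Theorem 5.* By Lemma 8, every anchor $v$ starts Step 4 with the estimate $\delta(v)$. Estimates never fall below $\delta$, and a correct estimate advances along a tight arc in one iteration. By Lemma 6(b), all estimates are correct after Step 4.

Steps 1 and 2 take $O(\alpha+D+T)$ rounds by Lemmas 3 and 7, and the other steps take $O(T)$ rounds. Only the outputs and the data of Lemma 3 are kept after the update, which gives the space bound. ∎

## 7 Lower bounds

After some preliminaries, we present the framework in Section 7.2. We apply it to APSP and eccentricities in Section 7.3, and to SSSP in Section 7.4.

### 7.1 Preliminaries

We use the chain rule and subadditivity of Shannon entropy $H$, together with two standard facts [8].

- Entropy is at most the expected length of any prefix-free encoding.
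- If a $\beta$-bit variable $A$ can be guessed from $Y$ with probability at least $1/2$, then $H(A\mid Y)\le1+\beta/2$. This is Fano's inequality.

The next definition lets us treat all three kinds of algorithms together.

**Definition 9.** Let $\tau\ge1$ be an integer. An algorithm is *$\tau$-responsive* on $G$ if, for every initial input and every fixed sequence of $P+1\le n$ single-edge changes, the following all hold with probability at least $1/2$: the first $P$ updates take at most $P\tau$ rounds in total, the last update takes at most $\tau$ rounds, and the final outputs are correct.

An algorithm of any kind listed in Section 4.2 with update time $\theta$ for single changes is $\tau$-responsive for all $\tau\ge4\theta$. For Las Vegas algorithms, apply Markov's inequality once to the first $P$ updates and once to the last. For Monte Carlo algorithms, use a union bound.

### 7.2 Lower bound framework

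A *table* is an array $A=(A_{q,r})_{q\in[Q],\,r\in[R]}$ of $\beta$-bit entries. Its $q$th *block* is $A_q=(A_{q,r})_{r\in[R]}$.

**Definition 10.** A *lookup family* consists of a network $G$ together with

- an initial input $w_A$ for each table $A$,
- for each $q\in[Q]$, a sequence of $P<n$ single-edge changes, called *selection $q$*, and
- for each $r\in[R]$, one single-edge change, called *query $r$*.

A set $U\subseteq V$ is a *$(\tau,\kappa,\gamma)$-reader*, for positive integers $\tau,\kappa,\gamma$, if the following hold.

1. The weights of the edges incident to $U$ do not depend on $A$ and are never changed.
2. At most $\gamma$ edges leave $U$.
3. There are sets $U=U_0\supseteq U_1\supseteq\dots\supseteq U_\tau$ such that, for each $t\ge1$, at most $\kappa$ edges join $U_t$ to $V\setminus U_{t-1}$.
4. Suppose that selection $q$ and then query $r$ are applied to $w_A$. Then $A_{q,r}$ is determined by $q$, $r$ and the outputs of $U_\tau$ in any correct solution.

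**Theorem 11.** *Suppose that a lookup family has $N\ge1$ disjoint $(\tau,\kappa,\gamma)$-readers, and that*
$$\beta\ge8\tau\kappa B\qquad\text{and}\qquad R\beta\ge16P\tau\gamma B.$$
*Then every algorithm that is $\tau$-responsive on $G$ has average space $S\ge NQR\beta/(16n)$.*

*Proof.* Choose $A$ uniformly at random. Let $\rho$ denote all random bits of the algorithm, including any used for the initial state. They are independent of $A$.

In the initial state for $w_A$, the readers together hold at most $nS$ bits. So some reader $U$ holds at most $nS/N$ bits in expectation. Let $X$ be the tuple of initial states of the nodes in $U$. Following each bit with a flag that marks the end of a string gives a prefix-free encoding, and hence
$$H(X)\le2nS/N.\tag{2}$$

For all $q$ and $r$, define two strings, each padded to a fixed length.

- $Y_q$ describes the first $P\tau$ rounds of the execution of selection $q$. For each round, it records the messages entering $U$ and one bit that says whether an update ends. Its length is $P\tau(\gamma B+1)\le R\beta/8$. It does not depend on $r$.
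- $Z_{q,r}$ describes the execution of query $r$ after selection $q$. For each $t\le\tau$, it records the messages sent in round $t$ from $V\setminus U_{t-1}$ to $U_t$. Its length is $\tau\kappa B\le\beta/8$.

Fix $q$ and $r$, and suppose that the event in Definition 9 occurs for this sequence of changes. By property 1, the values $X$, $Y_q$ and $\rho$ determine the execution inside $U$ during the selection. They therefore determine the states in $U$ when the query starts.

Next, the states in $U_{t-1}$ after $t-1$ rounds of the query, together with $Z_{q,r}$ and $\rho$, determine the states in $U_t$ after $t$ rounds. By induction we obtain the outputs of $U_\tau$, and by property 4 we obtain $A_{q,r}$.

This decoding succeeds with probability at least $1/2$. By Fano's inequality and $\beta\ge8$,
$$H(A_{q,r}\mid X,Y_q,\rho)\le H(Z_{q,r})+1+\beta/2\le3\beta/4.$$
The string $Y_q$ is shared by all entries of block $q$, so
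$$H(A_q\mid X,\rho)\le H(Y_q)+\sum_{r}H(A_{q,r}\mid X,Y_q,\rho)\le7R\beta/8.$$
Finally, $X$ is shared by all blocks, so
$$QR\beta=H(A\mid\rho)\le H(X)+\sum_qH(A_q\mid X,\rho)\le H(X)+7QR\beta/8.$$
Thus $H(X)\ge QR\beta/8$, and the claim follows from (2). ∎

**The standard table.** From now on, $n$ is large and $6n\le m\le n^2$. Let
$$\nu=\lfloor n/8\rfloor,\qquad\mu=\min\{\lfloor m/2\rfloor,\nu^2\}=\Theta(m).$$
Given a *width* $1\le\Gamma\le\nu$, set
$$R=\min\{\nu,\lfloor\mu/\Gamma\rfloor\},\qquad Q=\lfloor\mu/(R\Gamma)\rfloor.$$
Since $\mu\ge\nu\ge\Gamma$, both numbers are positive, and $\mu/2\le QR\Gamma\le\mu$. If $R<\nu$, then $\mu/\Gamma<R+1\le2R$, and so $Q=1$. If $R=\nu$, then $Q\Gamma\le\mu/\nu$. In both cases $Q\Gamma\le\nu$.

Each entry $A_{q,r}$ consists of $\Gamma$ *digits* $A_{q,r,i}\in\{0,\dots,W-1\}$, where $W=2^\lambda$. Thus $\beta=\Gamma\lambda$. Unless stated otherwise, $\lambda=\lfloor\frac12\log n\rfloor$, so that $B/\lambda=\Theta(1)$.

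The *table graph* is the complete bipartite graph between nodes $a_r$, for $r\in[R]$, and nodes $b_{q,i}$, for $q\in[Q]$ and $i\in[\Gamma]$. The weight of $\{a_r,b_{q,i}\}$ will encode $A_{q,r,i}$. This graph has at most $2\nu$ nodes and $m/2$ edges. Each construction below adds at most $3n$ edges, and so has at most $m$ edges in total.

**Corollary 12.** *Suppose that a lookup family uses the standard table, has $P\le\Gamma$, and has $N\ge1$ disjoint $(\tau,\kappa,\gamma)$-readers. If*
$$\Gamma\lambda\ge8\tau\kappa B\qquad\text{and}\qquad\nu\lambda\ge16\tau\gamma B,\tag{3}$$
*then every $\tau$-responsive algorithm has average space $\Omega(Nm\lambda/n)$.*

*Proof.* If $Q=1$, make the only selection part of the initial input, so that $P=0$. Otherwise $R=\nu$, and $R\beta=\Gamma\nu\lambda\ge16P\tau\gamma B$. In both cases Theorem 11 applies, and $QR\beta\ge\mu\lambda/2$. ∎

Below, $\varepsilon_0>0$ is a sufficiently small constant that depends only on the constants in $B=\Theta(\log n)$.

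### 7.3 Instantiations

**All-pairs shortest paths.** Here a single node can serve as a reader.

**Theorem 13.** *For every integer $1\le\tau\le\varepsilon_0n$, there is a network with $n$ nodes, at most $m$ edges and diameter 2 on which every $\tau$-responsive APSP algorithm has average space $\Omega(m\log n)$.*

*Proof.* Take the table graph of width $\Gamma=\lceil8\tau B/\lambda\rceil$, and give $\{a_r,b_{q,i}\}$ the weight $W+A_{q,r,i}$. Join a new node $s$ to all table nodes by edges of weight $\infty$. Attach the remaining $N\ge n/2$ nodes to $s$ as leaves, by edges of weight 1. The selections are empty, and query $r$ sets $w(s,a_r)=1$.

Any indirect path from $a_r$ to $b_{q,i}$ has weight at least $3W$. After query $r$, every leaf $z$ therefore has
$$\operatorname{dist}(z,b_{q,i})=2+W+A_{q,r,i}.$$
So $\{z\}$ is a $(\tau,1,1)$-reader, with $U_t=\{z\}$ for all $t$. For small $\varepsilon_0$, we have $\Gamma\le\nu$ and (3) holds. Corollary 12 gives the claim. ∎

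**Eccentricities.** An output now holds only $O(1)$ digits. We need a reader with a constant-size boundary in which different nodes see different digits. To achieve this, we give each of them its own farthest node.

**Theorem 14.** *For every integer $1\le\tau\le\varepsilon_0n$, there is a network with $n$ nodes, at most $m$ edges and diameter at most 4 on which every $\tau$-responsive eccentricity algorithm has average space $\Omega(m\log n/\tau)$.*

*Proof.* Let $\Gamma=\lceil16\tau B/\lambda\rceil$ and $J=(\Gamma+1)W$. We build the network as follows.

- Take the table graph, and give $\{a_r,b_{q,i}\}$ the weight $2J-iW+A_{q,r,i}$.
- Add nodes $u$ and $u'$, joined by an edge of weight $\infty$. Join $u$ to every $a_r$, and $u'$ to every $b_{q,i}$, by edges of weight $J$.
- Add $N=\lfloor n/(6\Gamma)\rfloor$ readers. Each has its own nodes $y,y',z_1,\dots,z_\Gamma$ and the edges
$$w(u,y)=w(u',y')=0,\qquad w(z_j,y)=jW,\qquad w(z_j,y')=J-jW.$$
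- Attach all remaining nodes to $u$ by edges of weight 0.

Every node is within two hops of $u$. Selection $q$ sets $w(u',b_{q,i})=J+(i+1)W$ for $i=1,\dots,\Gamma$. Query $r$ sets $w(u,a_r)=0$. All finite weights are at most $2J\le n^2$.

Consider the weights after selection $q$ and query $r$. A finite path from $u$ to $u'$ either uses a table edge, of weight above $J$, or crosses a reader at cost exactly $J$. So $\operatorname{dist}(u,u')=J$, and consequently
$$\operatorname{dist}(z_j,a_r)=\operatorname{dist}(z_j,u)=jW,\qquad\operatorname{dist}(z_j,u')=J-jW.$$
For $r'\ne r$, every edge at $a_{r'}$ has weight at least $J$, so $\operatorname{dist}(z_j,a_{r'})\ge J$. Therefore, depending on its last edge, the lightest walk from $z_j$ to $b_{q,i}$ has weight

- $2J+(j-i)W+A_{q,r,i}$ if it arrives from $a_r$,
- $2J+(i-j+1)W$ if it arrives from $u'$, and
- at least $3J-iW\ge2J+W$ if it arrives from another node $a_{r'}$.

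For $i=j$, the minimum is $2J+A_{q,r,j}$. For $i>j$ the first value is below $2J$, and for $i<j$ the second is at most $2J$. Every node other than $b_{q,1},\dots,b_{q,\Gamma}$ is within distance $J$ of $u$ or $u'$, and hence within distance $2J$ of $z_j$. So the eccentricity of $z_j$ is exactly $2J+A_{q,r,j}$.

Each reader is thus a $(\tau,2,2)$-reader, with $U_t=U$ for all $t$. For small $\varepsilon_0$, we have $\Gamma\le\nu$ and $N=\Omega(n/\tau)$, and (3) holds. Corollary 12 gives the claim. ∎

On these two networks, an algorithm with update time $c(\alpha+D+T)$ handles a single change in time at most $6cT$. Taking $\tau=\lceil24cT\rceil$ proves Theorem 1(b) for APSP and eccentricities.

### 7.4 Lower bound for single-source shortest paths

For SSSP, a small boundary is not enough, because the distances inside a reader are determined by the distances at its boundary. We therefore use readers with a large boundary that lies far from the output nodes.

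**Theorem 15.** *Let $g,p\ge1$ and $d\ge2$ be integers, let $L=gd^p$, and suppose that $dpL^2\le\varepsilon_0n$. There is a network with $n$ nodes, at most $m$ edges and diameter at most $2(g+p+1)$ on which every $(L-1)$-responsive SSSP algorithm has average space*
$$\Omega\!\left(\frac{m\log n}{dp\,L^2}\right).$$

*Proof.* Set $\tau=L-1$, $\kappa=dp$ and $\Gamma=\lceil8L\kappa B/\lambda\rceil=\Theta(\kappa L)$.

*The core.* Take the table graph, and give $\{a_r,b_{q,i}\}$ the weight $W+A_{q,r,i}$. Add *terminals* $t_1,\dots,t_\Gamma$, and join each $b_{q,i}$ to $t_i$ by an edge of weight $\infty$. Add the source $s$, and join it to all other core nodes by edges of weight $\infty$.

*The readers.* Add $N=\lfloor n/(6\Gamma L)\rfloor$ copies of the following graph.

- For each $i\in[\Gamma]$, there is a path $v_{i,1},\dots,v_{i,L}$, and $v_{i,1}$ is joined to $t_i$. These edges have weight 1. The nodes $v_{i,j}$ with a common index $j$ form *column $j$*.
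- There is a complete $d$-ary tree of depth $p$. Its $j$th leaf from the left is joined to all nodes of column $jg$, and its root is joined to $s$. All edges at tree nodes have weight $\infty$.

A reader has at most $\Gamma L+2L\le3\Gamma L$ nodes. The readers and the core therefore each use at most $n/2$ nodes. Attach the remaining nodes to $s$ by edges of weight $\infty$. There are at most $2n$ edges outside the table graph, and every node is within $g+p+1$ hops of $s$.

*The changes.* Selection $q$ sets $w(b_{q,i},t_i)=1$ for $i=1,\dots,\Gamma$. Query $r$ sets $w(s,a_r)=1$. Afterwards, the finite edges form the table graph with trees hanging from it. In every reader,
$$\operatorname{dist}(s,v_{i,L})=L+2+W+A_{q,r,i}.\tag{4}$$

*The reader properties.* Property 1 is immediate, and property 2 holds with $\gamma=\Gamma+1$. For $0\le t\le\tau$, let $U_t$ consist of the columns $t+1,\dots,L$, the tree leaves joined to these columns, and all ancestors of those leaves. Then $U_0$ is the whole reader and $U_\tau$ contains column $L$. By (4), property 4 holds.

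For property 3, let $t\ge1$. All neighbours of a path node in $U_t$ lie in $U_{t-1}$, and the same is true for a tree leaf in $U_t$. An internal tree node in $U_t$ has a child outside $U_t$ only if its leaves are joined both to a column at most $t$ and to a column above $t$. Each of the $p$ internal levels has at most one such node, and it has at most $d-1$ children outside $U_t$. Including the edge from the root to $s$, at most $(d-1)p+1\le\kappa$ edges join $U_t$ to $V\setminus U_{t-1}$.

*Conclusion.* The first condition in (3) holds by the choice of $\Gamma$. Since $\Gamma L=O(\kappa L^2)=O(\varepsilon_0n)$, a small $\varepsilon_0$ ensures the second condition, as well as $\Gamma\le\nu$ and $N=\Omega(n/(\kappa L^2))$. Corollary 12 gives the claim. ∎

Different choices of $g$, $d$ and $p$ give the following bounds. The first completes the proof of Theorem 1.

**Corollary 16.** *Let $n$ be large and $6n\le m\le n^2$. Each bound below holds on some network with $n$ nodes and at most $m$ edges.*

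*(a) For every $c\ge1$ there is an $\varepsilon>0$ such that, for integers $1\le T\le\varepsilon\sqrt n$, SSSP with update time $c(\alpha+D+T)$ needs average space at least $\varepsilon m\log n/T^2$.*

*(b) For every fixed function $f$, SSSP with update time $f(\alpha,D)$ needs average space $\Omega_f(m\log n)$, even when $D\le6$.*

*(c) There is an $\varepsilon>0$ such that, for $2\le\theta\le\varepsilon\sqrt{n/\log n}$, SSSP with update time $\theta$ for single changes needs average space $\Omega\bigl(m\log n/(\theta^2\log\theta)\bigr)$, even when $D=O(\log\theta)$.*

*Proof.* In each case, we make $L-1$ at least four times the update time for a single change and apply Theorem 15.

(a) Take $g=T$, $p=1$ and $d=\lceil32c\rceil+1$. Then $D\le2T+4$, so a single change takes time at most $c(3T+5)\le8cT$. Moreover, $dpL^2=d^3T^2$.

(b) Take $g=p=1$ and $d=2+\lceil4\max_{D\le6}f(1,D)\rceil$.

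(c) Take $g=1$, $d=2$ and $p=\lceil\log(4\theta+1)\rceil$. ∎

Weaker outputs save at most logarithmic factors.

**Theorem 17.** *Let $g,p,d,L$ be as in Theorem 15, and suppose that $dpL^2\log^2n\le\varepsilon_0n$. Then the conclusion of Theorem 15 holds, with the bound $\Omega\bigl(m/(dpL^2\log n)\bigr)$, for each of the following problems.*

*(a) Each node $v$ outputs a value between $\operatorname{dist}(s,v)$ and $\eta\operatorname{dist}(s,v)$, for a fixed $1\le\eta<3$.*

*(b) All weights are in $\{1,\infty\}$, and each reachable node other than $s$ outputs only its parent in a shortest-path tree.*

*Proof.* Use the construction of Theorem 15 with one-bit digits, so that $\lambda=1$ and $\Gamma=8L\kappa B$. A table edge now has weight 1 if its digit is 1, and weight $\infty$ otherwise.

(a) Outside the table graph, replace the weight 1 by 0, also in the selections and queries. As the table graph is bipartite, $\operatorname{dist}(s,v_{i,L})$ is 1 if $A_{q,r,i}=1$ and at least 3 otherwise. So the output of $v_{i,L}$ determines the digit.

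(b) Add a terminal $t_0$, connected to $s$ by a path of four unit edges. Those new nodes that are not adjacent to $s$ are joined to it by edges of weight $\infty$. Give each reader one more path $v_{0,1},\dots,v_{0,L}$, attached to $t_0$ and included in the columns. Join $v_{0,L-1}$ to every $v_{i,L}$ with $i\ge1$ by a unit edge. These edges join consecutive columns, so property 3 still holds. The reader size, core size and diameter obey the same bounds as before, and there are at most $3n$ edges outside the table graph.

Consider the weights after selection $q$ and query $r$. Crossing a reader from one terminal to another takes at least $2L\ge4$ edges. Hence $\operatorname{dist}(s,t_0)=4$, while $\operatorname{dist}(s,t_i)$ is 3 if $A_{q,r,i}=1$ and at least 5 otherwise. Through its own reader, $v_{i,L}$ is at distance $L$ from $t_i$ and from $t_0$, and at distance $L+2$ from every other terminal. Its parent must therefore be $v_{i,L-1}$ if the digit is 1, and $v_{0,L-1}$ if the digit is 0.

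In both cases we have $N=\Omega(n/(\kappa L^2\log n))$ disjoint $(L-1,\kappa,\Gamma+2)$-readers. The second condition in (3) follows from $\kappa L^2\log^2n\le\varepsilon_0n$. Corollary 12 gives the claim. ∎

With the parameters of Corollary 16(b), this gives the bound $\Omega(m/\log n)$ stated in Section 2.3.

**Remark 18.** For dense graphs, Corollary 16(b) cannot be proved by applying just one change to a precomputed state. Fix a shortest-path tree, and let each node $v$ store the vectors $\operatorname{dist}(s,\cdot)$ and $\operatorname{dist}(v,\cdot)$, together with its distance from $s$ in $G-e$ for every tree edge $e$. This takes $O(n\log n)$ bits. Once a single change has been broadcast, $v$ can compute its new distance: the two vectors handle a decrease, and the replacement distances handle an increase. The remaining memory is the cost of staying ready for further changes.
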